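# A SHORT PROOF OF LOOS'S RECALL THEOREM FOR QUADRATIC HADAMARD MEMORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main result of Loos's report *Quadratic Hadamard Memories II* concerns a net of $N$ neurons with unsubtracted quadratic dynamics and a piecewise linear output function of gain $g$. The net starts from zero activation and is driven externally, with coupling constant $\mu=1/(4g^2N^2)$, by a vector computed from a bipolar input. If the input has a unique nearest stored vector and $g$ is large enough, the signal settles at the Hadamard vector that labels this stored vector.

We prove this in two short steps. A rescaling removes the gain from the early dynamics, and a comparison of blow-up times brings every neuron three quarters of the way to its correct output. Parseval's identity then drives all neurons into saturation. No closed-form solutions or asymptotic evaluations are needed. For $N\ge4$, one further estimate shows that $g\ge8\sqrt N$ suffices, and that $\mu$ may then be raised as far as $1/(256N^3)$.

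The sections and results are listed below. All results refer to the setting just described.

INTRODUCTION

SELECTIVE REFLEXIVE MEMORY

CONTINUOUS MODEL FOR DLS

DYNAMICS IN THE PROPORTIONAL REGION

FINAL PURIFICATION

> Theorem 1 (Loos): For $\mu=1/(4g^2N^2)$ and large gain, the signal settles at the dominant Hadamard vector.

BOUNDS ON GAIN AND COUPLING

> Theorem 2: For $N\ge4$ and $1/(4g^2N^2)\le\mu\le1/(256N^3)$, it has settled there by the time $4/(gN\sqrt\mu)$.

CONCLUSION

## INTRODUCTION

An associative memory should answer an input with the nearest stored vector. The Selective Reflexive Memory of Loos [1, 2] does this in two stages. A Bidirectional Linear Transformer (BLT) forms a weighted sum of orthogonal labels, one for each stored vector. A Dominant Label Selector (DLS) then picks out the label of greatest weight. In [2] the labels are Hadamard vectors, and the DLS is a continuous-time net with quadratic activations. Theorem 14 of that report, its main result, says that this DLS picks the right label for a specified coupling constant and sufficiently large gain.

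The only earlier proof known to us is the original one, which is spread over three sections of [2]. It solves the early dynamics in closed form and introduces the ratio of the two largest Hadamard components of the signal. It estimates where the first neuron saturates, and evaluates the ratio there asymptotically, in three cases. Finally it follows the state through saturation in the limit $g\to\infty$, with a separate argument for the first neuron.

We keep two ideas from [2]: before saturation the equations decouple in the Hadamard basis, and the dominant component is the one that runs into a singularity. The steps listed above are replaced by two observations.

1. In suitable units the decoupled equations do not contain the gain, while the saturation level is proportional to it. The losing components therefore need only be *finite* when the dominant one blows up.
2. There is a fixed trapping region that reaches well inside the range where the neurons are linear. The state enters it before any neuron saturates, so the point of first saturation never has to be located.

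Both techniques have relatives elsewhere. Chen [3] treats the decoupling of polynomial systems given by orthogonally decomposable tensors. Yarotsky, Golikov and Gusev [4] rank blow-up times to decide which component wins in a tensor gradient flow. Our trapping estimate is a comparison of signal with interference, a standard method for associative memories; see [5] for higher-order nets in discrete time. No result of these papers, or of [2], is assumed below.

The notation mostly follows [2], but all sums are written out. A vector is *bipolar* if its components are $\pm1$. The index $a$ labels neurons and Greek indices label stored vectors; both run from $1$ to $N$. A dot over a symbol is a time derivative.

## SELECTIVE REFLEXIVE MEMORY

Let $N\ge2$, and let $h_1,\dots,h_N$ be mutually orthogonal bipolar vectors in $\mathbb R^N$, with components $h_{\alpha a}$ and with $h_{\alpha1}=1$. This includes the Hadamard vectors of [2], where $N$ is a power of 2. The three identities we need for them are in Appendix A.

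The stored vectors $q_1,\dots,q_N$ and the input $x$ are bipolar vectors in $\mathbb R^N$. Let $k_\alpha\in\{0,\dots,N\}$ be the number of components in which $x$ and $q_\alpha$ agree. The BLT output is

$$u=\sum_\alpha(x\cdot q_\alpha)\,h_\alpha=\sum_\alpha(2k_\alpha-N)\,h_\alpha. \tag{1}$$

As in [2, Eq. (256)], we assume throughout that the stored vector nearest to $x$ is unique. Its index $\beta$ then satisfies

$$k_\beta>k_\alpha\ge0\qquad\text{for all }\alpha\ne\beta, \tag{2}$$

and $h_\beta$ is called the *dominant Hadamard vector* in $u$.

The backstroke of the BLT maps the DLS signal $y$ to $\sum_\alpha(h_\alpha\cdot y)q_\alpha$, which equals $Nq_\beta$ when $y=h_\beta$. Recall is therefore perfect if the signal settles at $h_\beta$.

## CONTINUOUS MODEL FOR DLS

Neuron $a$ has activation $v_a$ and signal

$$y_a=\max\bigl(-1,\min(1,gv_a)\bigr), \tag{3}$$

where $g>0$ is the gain. The *proportional region* is the set where all $|gv_a|\le1$; there $y=gv$.

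The unsubtracted dynamics, with external coupling of strength $\mu>0$ and reset to zero, is [2, Eq. (306)]

$$\dot v_a=-v_a+\sum_\alpha h_{\alpha a}(h_\alpha\cdot y)^2+\mu\,(u_a+N^2\delta_{a1}),\qquad v(0)=0. \tag{4}$$

The right side is a globally Lipschitz function of $v$, so there is exactly one solution, and it exists for all $t\ge0$. By (1) and (A3), the equations can be written as

$$\dot v=-v+\sum_\alpha\bigl[(h_\alpha\cdot y)^2+2\mu k_\alpha\bigr]h_\alpha. \tag{5}$$

We measure the progress of neuron $a$ by

$$z_a=g\,h_{\beta a}v_a. \tag{6}$$

By (3), we have $y=h_\beta$ exactly when all $z_a\ge1$.

## DYNAMICS IN THE PROPORTIONAL REGION

Put $\lambda=2\mu g^2N^2$ and suppose that $\lambda\ge\frac12$. The coupling constant of Loos's theorem gives $\lambda=\frac12$ for every gain.

For $k=0,\dots,N$, let $P_k(t)$ be the solution of

$$\dot P_k=P_k^2-P_k+\lambda k,\qquad P_k(0)=0. \tag{7}$$

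Then $P_0\equiv0$, and we put $T_0=\infty$. For $k\ge1$ the right side is at least $\frac14$, so $P_k$ increases from $0$ to $\infty$ in the finite time

$$T_k=\int_0^\infty\frac{dp}{p^2-p+\lambda k}. \tag{8}$$

The integrand decreases strictly with $k$, so $T_0>T_1>\dots>T_N$. Consequently

$$M=\max_{0\le j<k\le N}P_j(T_k) \tag{9}$$

is finite. It depends only on $N$ and $\lambda$.

Now suppose that $gN\ge8M$. Let $t_0<T_{k_\beta}$ be the time at which $P_{k_\beta}=\frac78gN^2$, and define

$$w(t)=\frac1{g^2N^2}\sum_\alpha P_{k_\alpha}(t)\,h_\alpha,\qquad 0\le t\le t_0. \tag{10}$$

On this interval, (2) and (9) give $0\le P_{k_\alpha}\le M$ for $\alpha\ne\beta$. Hence, for every $a$,

$$\Bigl|\,g\,h_{\beta a}w_a-\frac{P_{k_\beta}}{gN^2}\Bigr|\le\frac{(N-1)M}{gN^2}<\frac18. \tag{11}$$

In particular $|gw_a|<\frac78+\frac18=1$, so $w$ stays in the proportional region. Its signal is therefore $y=gw$, and (A1) gives $h_\alpha\cdot y=P_{k_\alpha}/(gN)$.

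Substitute $w$ into (5) and multiply by $g^2N^2$. The equation for the coefficient of $h_\alpha$ is exactly (7) with $k=k_\alpha$. Since $w(0)=0$, uniqueness gives $v=w$ on $[0,t_0]$. At $t=t_0$, inequality (11) yields $z_a>\frac78-\frac18$. This proves

**Lemma 1:** *If $\lambda\ge\frac12$ and $gN\ge8M$, then there is a time $t_0<T_{k_\beta}$ at which $z_a>\frac34$ for all $a$.*

## FINAL PURIFICATION

The next estimate holds whether or not any neuron is saturated.

**Lemma 2:** *Suppose that $\mu\le\frac1{32}$ and $A:=gN^2/16\ge2$. If $z_a(t_0)>\frac34$ for all $a$, then $y(t)=h_\beta$ for all $t\ge t_0+1/A$.*

**Proof:** As long as all $z_a\ge\frac34$, we have

$$h_\beta\cdot y=\sum_a\min(1,z_a)\ge\tfrac34N.$$

By Parseval's identity (A2), the squares $(h_\alpha\cdot y)^2$ add up to at most $N^2$. The square with $\alpha=\beta$ is at least $\frac9{16}N^2$, so the others add up to at most $\frac7{16}N^2$. Also $\sum_\alpha k_\alpha\le N^2$. Multiplying component $a$ of (5) by $gh_{\beta a}$, we get

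$$\dot z_a+z_a\ge gN^2\bigl(\tfrac9{16}-\tfrac7{16}-2\mu\bigr)\ge A. \tag{12}$$

Integration from $t_0$ gives

$$z_a(t)>A-\bigl(A-\tfrac34\bigr)e^{-(t-t_0)}\ge\tfrac34. \tag{13}$$

So there can be no first time after $t_0$ at which some $z_a$ equals $\frac34$, and (13) holds for all $t\ge t_0$.

For $t-t_0\ge1/A$ we have $e^{t-t_0}\ge1+1/A\ge(A-\frac34)/(A-1)$. Then (13) gives $z_a>1$ for all $a$. ∎

We can now prove Theorem 14 of [2].

**Theorem 1 (Loos):** *Let the DLS be given by (3) and (4), with $\mu=1/(4g^2N^2)$, and let $u$ be the BLT output for a bipolar input with a unique nearest stored vector. There is a number $g_0$, depending only on $N$, such that for every $g\ge g_0$ the signal $y$ reaches the dominant Hadamard vector in $u$ in finite time and stays there.*

**Proof:** Here $\lambda=\frac12$, so $M$ depends only on $N$. Take $g_0=\max(8M,16)/N$. For $g\ge g_0$ we have $gN\ge8M$, $gN^2\ge32$ and $\mu\le\frac1{32}$. Apply Lemma 1 and then Lemma 2. ∎

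## BOUNDS ON GAIN AND COUPLING

This section is not needed for Theorem 1. Loos leaves the required gain undetermined, and points out that a coupling constant of order $1/(g^2N^2)$ makes the DLS slow. An estimate of $M$ bears on both matters. Suppose that $N\ge4$ and

$$\frac1{4g^2N^2}\le\mu\le\frac1{256N^3}. \tag{14}$$

Then $\lambda\ge\frac12$. For $k\ge1$ the denominator in (8) is $(p-\frac12)^2+\nu_k^2$, where $\nu_k=\sqrt{\lambda k-1/4}\le\sqrt{\lambda N}$.

Let $1\le j<k\le N$. The integral for $T_j-T_k$ has a positive integrand. Keeping only the part with $p\ge\frac12$, we find

$$T_j-T_k\ge\frac\pi2\Bigl(\frac1{\nu_j}-\frac1{\nu_k}\Bigr)=\frac{\pi\lambda(k-j)}{2\nu_j\nu_k(\nu_j+\nu_k)}\ge\frac\pi{4\sqrt{\lambda N^3}}. \tag{15}$$

On the other hand, $T_j-T_k$ is the time that $P_j$ takes to go from $P=P_j(T_k)$ to infinity. If $P>\frac12$, it follows that

$$T_j-T_k\le\int_P^\infty\frac{dp}{(p-\frac12)^2}=\frac1{P-\frac12}. \tag{16}$$

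The terms with $j=0$ in (9) vanish, and $\sqrt{\lambda N^3}>5$. Hence (15), (16) and (14) give

$$M\le\frac12+\frac4\pi\sqrt{\lambda N^3}\le\sqrt{2\lambda N^3}=2gN\sqrt{\mu N^3}\le\frac{gN}8. \tag{17}$$

Thus Lemma 1 applies. So does Lemma 2, because (14) implies $\mu\le\frac1{32}$ and $g\ge8\sqrt N$.

It remains to bound the time. Since $\nu_1^2\ge\lambda/2=\mu g^2N^2$, we have $t_0<T_1<\pi/\nu_1\le\pi/(gN\sqrt\mu)$. By (14), $16\sqrt\mu/N\le\frac1{32}$. Therefore

$$t_0+\frac1A<\frac{\pi+16\sqrt\mu/N}{gN\sqrt\mu}<\frac4{gN\sqrt\mu}. \tag{18}$$

We have obtained

**Theorem 2:** *Let the DLS be given by (3) and (4), with $N\ge4$ and with $\mu$ in the range (14). For every bipolar input with a unique nearest stored vector $q_\beta$, the signal equals $h_\beta$ for all $t\ge4/(gN\sqrt\mu)$. In particular, for $N\ge4$ one may take $g_0=8\sqrt N$ in Theorem 1, and the signal has then settled by $t=8$.*

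## CONCLUSION

Loos's theorem follows from the monotonicity of the integral (8) and the inequality (12). The proof uses neither the symmetry of the Hadamard matrix nor the group property of its rows. It therefore applies to every Hadamard matrix of order $N\ge2$ whose first column has been normalized to $+1$.

Theorem 2 makes the gain explicit; for $N=16$, a gain of $32$ is enough. It also shows that the coupling constant need not shrink as the gain grows. For $N\ge4$, $g\ge8\sqrt N$ and $\mu=1/(256N^3)$, the settling time is at most $64\sqrt N/g$.

The range (14) does not reach the coupling constants, such as $0.2$, used in the computations of [2]. Like Theorem 14 of that report, our results concern the unsubtracted dynamics and the piecewise linear output function.

## APPENDIX A

Let $H$ be the matrix with rows $h_\alpha$. The rows are bipolar and orthogonal, so

$$h_\alpha\cdot h_\gamma=N\delta_{\alpha\gamma}. \tag{A1}$$

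This says that $HH^{\mathsf T}=NI$. Since $H$ is square, also $H^{\mathsf T}H=NI$, which gives Parseval's identity

$$\sum_\alpha(h_\alpha\cdot y)^2=N\sum_a y_a^2. \tag{A2}$$

Because $h_{\alpha1}=1$, the entry $(a,1)$ of $H^{\mathsf T}H=NI$ reads

$$\sum_\alpha h_{\alpha a}=N\delta_{a1}. \tag{A3}$$
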